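\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RCC}{\mathrm{RCC}_8}
\newcommand{\TR}{\mathrm{TRCC}_8^{\mathrm{d}}}
\newcommand{\HH}{\mathcal{H}_8}
\newcommand{\QH}{\mathcal{Q}_8}
\newcommand{\CH}{\mathcal{C}_8}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\dc}{\mathrm{DC}}
\newcommand{\ec}{\mathrm{EC}}
\newcommand{\po}{\mathrm{PO}}
\newcommand{\eq}{\mathrm{EQ}}
\newcommand{\tpp}{\mathrm{TPP}}
\newcommand{\ntpp}{\mathrm{NTPP}}
\newcommand{\tppi}{\overline{\mathrm{TPP}}}
\newcommand{\ntppi}{\overline{\mathrm{NTPP}}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rPi}{\overline{\mathrm{P}}}
\newcommand{\pp}{\mathrm{PP}}
\newcommand{\ppi}{\overline{\mathrm{PP}}}
\newcommand{\tp}{\mathrm{TP}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}

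\begin{document}
\title{A Semilattice Proof of Cohen-Solal's Theorem on Topological Temporal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semilattices and Topological Temporal Sequences}
\institute{}
\maketitle

\begin{abstract}
This paper concerns sequences of $\RCC$ constraints over alternating
instants and intervals. Cohen-Solal proved that, if this formalism is sound
and complete, the algebraic closure decides satisfiability when every
instant is described in the subclass $\HH$ and every interval in one of
$\HH$, $\QH$, and $\CH$. We give a short proof of this theorem.

Each of the three subclasses consists of the relations closed under the
meet of a semilattice on the eight basic relations. We show that replacing
every relation of the algebraic closure by its meet yields the required
scenario. The proof can be checked by hand from the composition table and
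uses no earlier tractability result.
\end{abstract}

\section{Introduction}

A plan or a simulation often has to say how regions touch, overlap, and
contain one another over time, without giving their coordinates. A
\emph{topological temporal sequence} does this with one $\RCC$ constraint
network per time period. Continuity links consecutive networks, and such
links can make satisfiability NP-complete even for the point
algebra~\cite{westphal2013}.

Cohen-Solal~\cite{cohen2020} nevertheless found large tractable fragments
when the periods are alternately instants and open intervals. His main
theorem assumes that this formalism is sound and complete. It states that
the \emph{algebraic closure} decides satisfiability if the relations at the
instants belong to $\HH$ and those of each interval belong to one of the
maximal tractable subclasses $\HH$, $\QH$, and $\CH$. His proof combines
four results: Renz's computer-assisted refinements of these
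subclasses~\cite{renz1999}, a nested case analysis showing that the
refinements respect continuity~\cite[Lemma~4]{cohen2020}, a second case
analysis showing that temporal propagation stays inside the
subclasses~\cite[Lemma~5]{cohen2020}, and the refinement theorem for
multi-algebras~\cite{cohen2017}.

We prove the same theorem, under the same hypotheses, without any of these
four results. We attach to each subclass an order on the basic relations,
and we replace every relation by the meet of its basic relations.
Composition and continuity are both expressed by a few implications, and
meets preserve these implications for one reason: their premises are upward
closed and their conclusions are closed under meets. The first case
analysis thus becomes two lines. The second one is no longer needed: every
non-empty relation has a meet, so we never have to know that propagation
stays inside the subclasses.

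Section~\ref{sec:background} reviews earlier work and $\RCC$.
Section~\ref{sec:static} defines the three orders and deals with a single
period; it takes the place of the results that~\cite{cohen2020} imports
from~\cite{renz1999}. Section~\ref{sec:time} adds time and proves the
theorem.

\section{Background}\label{sec:background}

\subsection{Related Work}

Renz and Nebel~\cite{renznebel1999} obtained $\HH$ from an encoding into
Horn clauses. Renz~\cite{renz1999} found $\QH$ and $\CH$, and gave for each
of the three subclasses a priority list that selects a scenario from an
algebraically consistent network. On relations of the subclass, our meet is
the basic relation that he selects. The order that we use for $\HH$ is the
one with which Ligozat~\cite{ligozat2013} writes the composition table (see
also~\cite[Table~2]{cohen2026a}). Describing $\RCC$ by a few Horn rules, as
in Lemma~\ref{lem:rules}, is not new either; see Westphal and
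Hu\'e~\cite{westphal2014}. The transitions between instants and intervals
come from Galton's theory of \emph{dominance}~\cite{galton2000}.

Recent papers~\cite{cohen2026a,cohen2026b,cohen2026c} give criteria that
make the tractability theorems for multi-algebras easier to apply. The
closest to our purpose is~\cite[Proposition~13]{cohen2026c}. It requires
that, in one direction, every relation have the same projection as its
refinement. This fails here in both directions for $\dc\cup\po$, whose
refinement is $\dc$.

\subsection{Region Connection Calculus $\RCC$}\label{subsec:rcc}

The \emph{basic relations} of $\RCC$~\cite{randell1992} are $\dc$, $\ec$,
$\po$, $\eq$, $\tpp$, $\ntpp$, and the converses $\tppi$ and $\ntppi$ of
the last two. A \emph{relation} is a union of basic relations. We write
$\overline r$ for the converse of $r$ and $\lnot r$ for its complement, and
we put
\begin{gather*}
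\rC=\lnot\dc,\qquad \rO=\lnot(\dc\cup\ec),\\
\pp=\tpp\cup\ntpp,\qquad \rP=\pp\cup\eq,\qquad \tp=\tpp\cup\eq.
\end{gather*}

The \emph{composition} $\circ$ distributes over unions. For basic
relations, $c\subseteq a\circ b$ means that some regions $x,y,z$ satisfy
$x\mathrel{a}y$, $y\mathrel{b}z$, and $x\mathrel{c}z$. This property of a
triangle does not depend on how its vertices are named. From the standard
composition table~\cite{li2003} we use only Table~\ref{tab:comp}, the
identity $a\circ\eq=a$, and the fact that $c\subseteq a\circ b$ for all
$a,b,c\in\{\dc,\ec,\po\}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|c|c|c|}
\hline
$a$ & $a\circ\tpp$ & $a\circ\ntpp$\\
\hline\hline
$\dc$ & $\lnot\rPi$ & $\lnot\rPi$\\
$\ec$ & $\rC\setminus\rPi$ & $\rO\setminus\rPi$\\
$\po$ & $\rO\setminus\rPi$ & $\rO\setminus\rPi$\\
$\tpp$ & $\rP\setminus\rPi$ & $\ntpp$\\
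$\tppi$ & $\rO\setminus(\ntpp\cup\ntppi)$ & $\rO\setminus\rPi$\\
$\ntpp$ & $\ntpp$ & $\ntpp$\\
$\ntppi$ & $\rO\setminus\rP$ & $\rO$\\
$\eq$ & $\tpp$ & $\ntpp$\\
\hline
\end{tabular}
\caption{Two columns of the composition table of $\RCC$.}\label{tab:comp}
\end{table}

A \emph{network} $N$ assigns a relation $N^{xy}$ to every ordered pair of
distinct variables from a finite set, with $N^{yx}=\overline{N^{xy}}$. It
is a \emph{scenario} if all these relations are basic. It is \emph{closed
under composition} if $N^{xz}\subseteq N^{xy}\circ N^{yz}$ for all distinct
$x,y,z$.

Consider the following conditions on a relation $r$.
\begin{itemize}
\item[(p)] If $r$ intersects both $\pp$ and $\ppi$, then $\po\subseteq r$.
\item[(h)] If $\ntpp\cup\eq\subseteq r$, then $\tpp\subseteq r$; if
$\ntppi\cup\eq\subseteq r$, then $\tppi\subseteq r$.
\item[(q)] If $\eq\subseteq r$ and $r$ intersects $\pp\cup\ppi$, then
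$\po\subseteq r$.
\item[(c)] If $\ec\subseteq r$ and $r$ intersects $\rP\cup\rPi$, then
$\po\subseteq r$.
\end{itemize}
The subclasses $\HH$, $\QH$, and $\CH$ are defined by (p) together with
(h), (q), and (c), respectively. The definitions
in~\cite{cohen2020,renz1999} also exclude $\ec\cup\ntpp\cup\eq$, its union
with $\dc$, and their converses. This makes no difference, since these four
relations violate each of (h), (q), and (c).

\subsection{Link with Finite CSP}

A network can be viewed as a finite CSP with one unknown basic relation per
pair of variables~\cite{westphal2009}. The algebraic closure then enforces
generalized arc consistency. If the constraints of a finite CSP are
preserved by a semilattice operation, the meets of its non-empty
arc-consistent domains form a solution. This argument is due to Jeavons,
Cohen, and Gyssens~\cite{jeavons1997}, and the operation may vary from one
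unknown to another~\cite{bulatov2003}. Operations preserving constraints
have also been applied to qualitative calculi and relation
algebras~\cite{bodirsky2009,bodirsky2025}. We borrow the idea of our proof
from this line of work, but need none of its theorems.

\section{Study of $\RCC$ Subclasses}\label{sec:static}

In this section, we show how to extract a scenario from the network of a
single period. The letter $\K$ always denotes one of $\HH$, $\QH$, and
$\CH$.

\subsection{Three Semilattices}

\begin{definition}
The order $\le_\K$ is the smallest partial order on the basic relations
that is invariant under converse and satisfies:
\[
\begin{array}{l@{\qquad}l@{\quad\text{and}\quad}l}
\HH: & \dc<\ec<\po<\tpp<\ntpp & \tpp<\eq,\\
\QH: & \dc<\ec<\po<\tpp<\ntpp & \po<\eq,\\
\CH: & \dc<\po<\ntpp<\tpp<\eq & \po<\ec.
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:meet}
Any two basic relations have a meet (greatest lower bound) for $\le_\K$. A
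relation belongs to $\K$ if and only if its set of basic relations is
closed under meets.
\end{lemma}

\begin{proof}
Only incomparable pairs matter. In all three orders, a basic relation of
$\pp$ and one of $\ppi$ are incomparable, with meet $\po$. This gives (p).
Up to converse, the other incomparable pairs are: for $\HH$, $\ntpp$ and
$\eq$, with meet $\tpp$; for $\QH$, $\eq$ and any $b\subseteq\pp$, with
meet $\po$; for $\CH$, $\ec$ and any $b\subseteq\rP$, with meet $\po$.
These give (h), (q), and (c).\qed
\end{proof}

For \emph{any} non-empty relation $r$, let $\mu_\K(r)$ be the meet of its
basic relations for $\le_\K$. The map $\mu_\K$ commutes with converse, so
it turns a network $M$ without empty relations into a scenario $\mu_\K(M)$.
We use it through two properties.
\begin{itemize}
\item[(A)] If $\mu_\K(r)\subseteq X$ and $X$ is upward closed for $\le_\K$,
then $r\subseteq X$.
\item[(B)] If $r\subseteq Z$ and $Z\in\K$, then $\mu_\K(r)\subseteq Z$.
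\end{itemize}
The first holds because a meet is a lower bound, and the second by
Lemma~\ref{lem:meet}. Table~\ref{tab:sets} lists the instances that we
need. They are read directly from the orders and from conditions (p), (h),
(q), and (c).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|l|}
\hline
 & Upward closed for $\le_\K$ & Members of $\K$\\
\hline\hline
For every $\K$ & $\rC$, $\rP$ & $\rC$, $\rO$, $\ntpp$, $\lnot\rO$, $\lnot\ntpp$\\
Also, for $\HH$ & $\rO$, $\ntpp$ & $\rP$\\
Also, for $\QH$ & $\rO$, $\ntpp$, $\pp$, $\eq$ & $\pp$, $\eq$\\
Also, for $\CH$ & $\ec$, $\tp$ & $\rP$\\
\hline
\end{tabular}
\caption{Relations to which (A) and (B) apply, as they do to the
converses.}\label{tab:sets}
\end{table}

\subsection{Closure under Composition}

We call a true inclusion $X\circ Y\subseteq Z$ a \emph{rule}. A scenario
$T$ \emph{obeys} it if $T^{xy}\subseteq X$ and $T^{yz}\subseteq Y$ imply
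$T^{xz}\subseteq Z$, at every triple $(x,y,z)$ of distinct variables.
Table~\ref{tab:comp} gives six familiar rules:
\[
\begin{array}{l@{\ \ }l@{\qquad\qquad}l@{\ \ }l}
(1) & \rP\circ\rP\subseteq\rP, & (4) & \rC\circ\ntpp\subseteq\rO,\\
(2) & \rC\circ\rP\subseteq\rC, & (5) & \rP\circ\ntpp\subseteq\ntpp,\\
(3) & \rO\circ\rP\subseteq\rO, & (6) & \ntpp\circ\rP\subseteq\ntpp.
\end{array}
\]

\begin{lemma}\label{lem:rules}
A scenario $T$ that obeys (1)--(6) is closed under composition.
\end{lemma}

\begin{proof}
Consider a triangle with sides $a=T^{xy}$, $b=T^{yz}$, and $c=T^{xz}$. We
show $c\subseteq a\circ b$. This holds if all sides are $\dc$, $\ec$, or
$\po$. Otherwise, rename the vertices so that $b\subseteq\rP$, taking
$b=\eq$ or $b=\ntpp$ if possible. Rules (1), (2), (3), (6) at $(x,y,z)$ and
rules (1), (5) at $(y,z,x)$ give
\[
\begin{aligned}
a\subseteq X&\implies c\subseteq X &&\text{for } X\in\{\rP,\rC,\rO,\ntpp\},\\
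c\subseteq X&\implies a\subseteq X &&\text{for } X\in\{\rPi,\ntppi\}.
\end{aligned}\tag{$*$}
\]
\begin{itemize}
\item If $b=\eq$, exchanging $y$ and $z$ reverses these implications. The
six relations $X$ distinguish the basic relations, so $c=a=a\circ b$.
\item If $b=\ntpp$, rules (4), (5) at $(x,y,z)$ and (6) at $(y,z,x)$ give
$c\subseteq\rO$ when $a\subseteq\rC$, $c=\ntpp$ when $a\subseteq\rP$, and
$c\subseteq\lnot\rPi$ when $a\neq\ntppi$. This is the last column of
Table~\ref{tab:comp}.
\item If $b=\tpp$, no side is $\eq$, $\ntpp$, or $\ntppi$, by our choice of
$b$. Thus $a$ is in one of the first five rows of Table~\ref{tab:comp}, and
$(*)$ puts $c$ in the entry $a\circ\tpp$.\qed
\end{itemize}
\end{proof}

The next proposition does not require the relations of $M$ to belong to
$\K$.

\begin{proposition}\label{prop:comp}
If a network $M$ has no empty relation and is closed under composition,
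then the scenario $T=\mu_\K(M)$ is closed under composition.
\end{proposition}

\begin{proof}
Call a rule $X\circ Y\subseteq Z$ \emph{safe} if $X$ and $Y$ are upward
closed for $\le_\K$ and $Z\in\K$. The scenario $T$ obeys every safe rule:
if $T^{xy}\subseteq X$ and $T^{yz}\subseteq Y$, then (A) gives
\[
M^{xz}\subseteq M^{xy}\circ M^{yz}\subseteq X\circ Y\subseteq Z,
\]
and (B) gives $T^{xz}\subseteq Z$. By Lemma~\ref{lem:rules}, it suffices to
derive (1)--(6) from safe rules, which we recognize with
Table~\ref{tab:sets}.

For $\HH$, all six rules are safe.

For $\QH$, rules (2)--(6) are safe, and (1) follows from the safe rules
$\pp\circ\rP\subseteq\pp$, $\rP\circ\pp\subseteq\pp$, and
$\eq\circ\eq\subseteq\eq$.

For $\CH$, rules (1) and (2) are safe. Hence a violation of (3) or (4) at
$(x,y,z)$ has $T^{xz}=\ec$, and a violation of (5) or (6) has
$T^{xz}\subseteq\tp$. With the vertices renamed, these four kinds of
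impossible triangles are, in order, those forbidden by the rules
\[
\ec\circ\rPi\subseteq\lnot\rO,\quad
\rC\circ\ec\subseteq\lnot\ntpp,\quad
\rPi\circ\tp\subseteq\lnot\ntpp,\quad
\tp\circ\rPi\subseteq\lnot\ntpp.
\]
Here the first and last are read at $(x,z,y)$, and the other two at
$(y,x,z)$. All four are safe.\qed
\end{proof}

\section{Topological Sequences on a Partition of Time}\label{sec:time}

We can now choose a scenario for each period. It remains to see that the
choices made for adjacent periods fit together.

\subsection{Formalization}

We recall the formalism $\TR$ of~\cite{cohen2020}. Fix $t_0<\dots<t_l$ and
number the periods
$t_0,\ \left]t_0,t_1\right[,\ \dots,\ t_{l-1},\ \left]t_{l-1},t_l\right[$
from $1$ to $m=2l$, so that instants are odd and intervals are even. Fix
also a \emph{topological region space} $\mathfrak R$, that is, a set of
regions carrying a topology. The entities are the continuous maps from
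$\left[t_0,t_l\right[$ to $\mathfrak R$. A relation of $\TR$ is a tuple
$R=(R_1,\dots,R_m)$ of $\RCC$ relations. Two entities satisfy it if, for
every $i$, some basic relation of $R_i$ holds between them throughout
period $i$.

A network $N$ of $\TR$ is thus a sequence of $\RCC$ networks
$N_1,\dots,N_m$ on the same variables, called its \emph{slices}. It is a
scenario if every slice is a scenario, and it is \emph{satisfiable} if some
assignment of entities to the variables satisfies all its relations. We
write $M\subseteq N$ if $M_i^{xy}\subseteq N_i^{xy}$ for all $i,x,y$. In
that case, every solution of $M$ is a solution of $N$.

Continuity is expressed by two \emph{projections} $\up$ and $\down$, which
commute with union and converse. Table~\ref{tab:dom} gives $\up b$, the
relation allowed at an end of an interval on which $b$ holds. The other
projection is determined by $b\subseteq\down a\iff a\subseteq\up b$ for
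basic $a$ and $b$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|}
\hline
$b$ & $\up b$ & $\up b$ as an intersection\\
\hline\hline
$\dc$ & $\dc\cup\ec$ & $\lnot\rO$\\
$\ec$ & $\ec$ & $\rC\cap\lnot\rO$\\
$\po$ & $\ec\cup\po\cup\tpp\cup\tppi\cup\eq$ & $\rC\cap\lnot\ntpp\cap\lnot\ntppi$\\
$\tpp$ & $\tpp\cup\eq$ & $\rP\cap\lnot\ntpp$\\
$\ntpp$ & $\tpp\cup\ntpp\cup\eq$ & $\rP$\\
$\eq$ & $\eq$ & $\rP\cap\rPi$\\
\hline
\end{tabular}
\caption{The projection from an interval to an adjacent
instant.}\label{tab:dom}
\end{table}

A network $N$ is \emph{algebraically consistent} if its slices have no
empty relation, are closed under composition, and satisfy
\[
N_i^{xy}\subseteq\up N_j^{xy}\quad\text{and}\quad
N_j^{xy}\subseteq\down N_i^{xy}
\qquad\text{for $i$ odd and $|i-j|=1$.}
\]
(The projections between non-adjacent periods send every non-empty relation
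to the universal one, so they add no condition.) The \emph{algebraic
closure} $\mathfrak C(N)\subseteq N$ is computed in polynomial time by
deleting basic relations that violate the composition or projection
inclusions, until none does.

The formalism is \emph{sequential} when its operators are sound, so that
$N$ and $\mathfrak C(N)$ have the same solutions. It is \emph{complete}
when every algebraically consistent scenario is satisfiable. A set $\Sub$
of relations of $\TR$ is \emph{algebraically tractable} if a network $N$
with relations in $\Sub$ is satisfiable whenever $\mathfrak C(N)$ is
algebraically consistent. We put $\Sub_i=\{R_i\mid R\in\Sub\}$.

\subsection{Tractability Results}

We first show that meets respect the projections. The point is that contact
and parthood pass from an interval to its ends, while overlap and
non-tangential parthood pass from an instant to the adjacent intervals.

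\begin{lemma}\label{lem:dom}
Let $r$ and $s$ be non-empty $\RCC$ relations with $r\subseteq\up s$ and
$s\subseteq\down r$. Then $a=\mu_{\HH}(r)$ and $b=\mu_\K(s)$ satisfy
$a\subseteq\up b$, and hence $b\subseteq\down a$.
\end{lemma}

\begin{proof}
Let $X$ range over $\rC,\rP,\rPi$ and $Y$ over $\rO,\ntpp,\ntppi$. By
Table~\ref{tab:dom}, the image under $\up$ of any basic relation is the
intersection of the relations $X$ and $\lnot Y$ that contain it. In
particular, $\up X\subseteq X$ and $\up(\lnot Y)\subseteq\lnot Y$; the
latter means $\down Y\subseteq Y$. Properties (A) and (B), with
Table~\ref{tab:sets}, now give
\begin{align*}
b\subseteq X&\implies s\subseteq X\implies r\subseteq\up X\subseteq X\implies a\subseteq X,\\
a\subseteq Y&\implies r\subseteq Y\implies s\subseteq\down Y\subseteq Y\implies b\subseteq Y.
\end{align*}
So every $X$ and every $\lnot Y$ that contains $b$ contains $a$, that is,
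$a\subseteq\up b$.\qed
\end{proof}

We conclude with the theorem of~\cite{cohen2020}. It is stated there for
subalgebras $\Sub$; the proof does not use this assumption.

\begin{theorem}[Cohen-Solal]\label{thm:main}
Assume that $\TR$ is a complete sequential formalism for the topological
region space $\mathfrak R$. Every set $\Sub$ of relations of $\TR$ such
that $\Sub_i=\HH$ for odd $i$ and $\Sub_i\in\{\HH,\QH,\CH\}$ for even $i$
is algebraically tractable.
\end{theorem}

\begin{proof}
Let $N$ have its relations in $\Sub$, and suppose that $M=\mathfrak C(N)$
is algebraically consistent. Define a scenario $T$ by
\[
T_i^{xy}=\mu_{\Sub_i}\bigl(M_i^{xy}\bigr).
\]
Its slices are closed under composition by Proposition~\ref{prop:comp}, and
it satisfies the projection inclusions by Lemma~\ref{lem:dom}. By
completeness, $T$ is satisfiable. Finally,
$M_i^{xy}\subseteq N_i^{xy}\in\Sub_i$, so (B) gives
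$T_i^{xy}\subseteq N_i^{xy}$. A solution of $T$ is therefore a solution of
$N$.\qed
\end{proof}

\begin{remark}
The construction of $T$ uses no hypothesis on $\mathfrak R$. Over these
sets $\Sub$, a network whose algebraic closure is algebraically consistent
thus always contains an algebraically consistent scenario; it is
\emph{weakly satisfiable} in the terminology of~\cite{cohen2020}.
\end{remark}

\section{Conclusion}

We have described $\HH$, $\QH$, and $\CH$ by three semilattices, and we
have derived Cohen-Solal's theorem by taking meets in the algebraic
closure. Properties (A) and (B) account both for composition within a
period and for continuity between periods. They also show where the proof
needs $\HH$ at the instants. Lemma~\ref{lem:dom} requires that $\rP$ belong
to the subclass of the instant, which fails for $\QH$, and that $\rO$ be
upward closed, which fails for $\CH$.

As in~\cite{cohen2020}, completeness is a hypothesis of the theorem. We
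have not addressed the question, raised there, of which topological region
spaces satisfy it.

\end{document}
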